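# Noise columns and the horizon of the federated Kaczmarz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Needell and Wu observed that appending Gaussian columns to an inconsistent system brings their federated Kaczmarz algorithm closer to the least squares solution. We determine how much can be gained when the $m\times n$ matrix, the new columns and the noise are standard Gaussian, the clients have equal size, and the algorithm starts at zero. If $m/n$ and $n/\log m$ exceed an absolute constant, then with high probability the long-run mean squared error is at least a constant times $n/m$. This holds for any given numbers of columns, clients, participants, local iterations and server iterations, and the order is attained. For a fixed number of clients and $o(m)$ local iterations, we compute the exact error as the dimensions grow proportionally, unless the padded matrix is asymptotically square. In that regime, for $m\ge 2n$, the best tall padded matrix has total width $m/2$. For a pure noise right-hand side, the relative root mean square error is then at least $68\%$ for tall and wide paddings alike. Columns of larger variance escape the lower bound.

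## 1 Introduction

In this paper, we find the limits of a device for solving least squares problems in the federated setting. The randomized Kaczmarz algorithm (RK) [2] repeatedly projects onto one equation of a linear system, drawn with probability proportional to its squared row norm. On an inconsistent system it reaches only a neighborhood of the least squares solution, called the horizon [3]. Remedies include column operations [4], under-relaxation [5] and averaging [6, 7].

Jeong, Needell and Wu [1] introduced a federated version of RK, called FedRK, together with a remedy that clients can apply on their own. They replace $A\in\mathbb R^{m\times n}$ by
$$G=\begin{bmatrix}A& B\end{bmatrix}\in\mathbb R^{m\times d},$$
where $B$ is standard Gaussian, and run FedRK on $Gz=b$. Their experiment [1, Section 3.3] shows that a suitable number of such columns shrinks the horizon. Their theorems concern consistent systems, with either one server iteration or exact local solves. They leave open how many columns to add and how small the horizon can become.

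We recall the algorithm. Each of $M$ clients holds $q=m/M$ equations $G_{[i]}z=b_{[i]}$. The numbers $\tau$ and $\tau_g$ are positive integers. When $q\le d$ we also allow $\tau=\infty$, meaning exact projection onto the local solution set.

> **Algorithm 1 (FedRK [1]).** Set $z^{(0)}=0$. For $t=0,1,\dots$:
> 1. Select $N$ of the $M$ clients uniformly at random.
> 2. Each selected client $i$ runs $\tau$ steps of RK on its equations, starting at $z^{(t)}$, and returns its displacement $\Delta_i$.
> 3. The server discards zero displacements and forms the equations $\langle\Delta_i,z-z^{(t)}\rangle=\|\Delta_i\|^2$.
> 4. Starting at $z^{(t)}$, it makes $\tau_g$ projections onto uniformly drawn equations of this system. The result is $z^{(t+1)}$. If no equation remains, $z^{(t+1)}=z^{(t)}$.

**Assumption 1.** The entries of $A$, $B$ and $\xi\in\mathbb R^m$ are independent standard Gaussians, and $b=Ax^\circ+\xi$ for a deterministic $x^\circ\in\mathbb R^n$.

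The data in the experiment of [1] have $x^\circ=0$. Let $x^{(t)}$ consist of the first $n$ coordinates of $z^{(t)}$, and let $x_{\rm LS}=A^\dagger b$. We measure the horizon by
$$\mathcal H=\limsup_{t\to\infty}\ \mathbb E\big[\|x^{(t)}-x_{\rm LS}\|^2\ \big|\ G\big].$$

There are two difficulties. A round of FedRK is nonlinear in $z^{(t)}$, because the server builds its equations from that point. Also, the usual horizon bound does not detect the effect even for RK. For $d/m\to\beta<1$, the bound $\|b-GG^\dagger b\|^2/\sigma_{\min}^2(G)$ of [4] tends to $(1+\sqrt\beta)/(1-\sqrt\beta)$, which grows as columns are added.

Our first result covers all parameters of Algorithm 1.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, with $m\ge Cn$ and $n\ge C\log m$. Fix any $d\ge n$ and any $M,N,\tau,\tau_g$. With probability at least $1-Ce^{-cn}$,*
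$$\mathcal H\ \ge\ c\,\frac nm\cdot\frac{1+m/d}{\log(2+m/d)}\ \ge\ c\,\frac nm .$$

In particular, reaching order $n/m$ requires a width $d$ of order at least $m$. The next theorem shows that this order is attained.

**Assumption 2.** As $m\to\infty$, we have $n/m\to\alpha\in(0,1)$, $d/m\to\beta\in[\alpha,\infty)\setminus\{1\}$ and $\|x^\circ\|\to\gamma<\infty$. The number $M$ is fixed and $\tau=o(m)$, while $N$ and $\tau_g$ are arbitrary.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal H$ converges in probability to*
$$H(\beta)=\alpha\Big(\frac1\beta+\frac1{1-\beta}-1-\frac1{1-\alpha}\Big)\qquad\text{if }\beta<1,$$
$$H(\beta)=\alpha\Big(\frac1{\beta(\beta-1)}-\frac2{\beta-\alpha}+\frac1{1-\alpha}\Big)+\gamma^2\Big(1-\frac1\beta\Big)\Big(1-\frac1\beta+\frac\alpha{\beta^2}\Big)\qquad\text{if }\beta>1.$$

Without noise columns the horizon is $H(\alpha)=1-\alpha$. So for very tall systems the largest possible reduction from this value is by a factor of order $m/n$.

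**Corollary 1.** *In Theorem 2, let $\alpha\le1/2$.*

*(a) A width $\beta<1$ shrinks the horizon exactly when $\alpha<\beta<1-\alpha$. The best width below $1$ is $\beta=1/2$, where $H=\alpha(2-3\alpha)/(1-\alpha)$.*

*(b) If $\gamma^2\ge72\alpha$, then $\beta=1/2$ is also better than every $\beta>1$.*

*(c) If $\gamma=0$, so that $\mathbb E[\|x_{\rm LS}\|^2\mid G]\to\alpha/(1-\alpha)$, then every $\beta\neq1$ satisfies*
$$H(\beta)\ge(2\sqrt3-3)\,\frac{\alpha}{1-\alpha}.$$
*The constant is approached at $\beta=(3+\sqrt3)/2$ as $\alpha\to0$.*

Since $\sqrt{2\sqrt3-3}>0.68$, part (c) gives the percentage in the abstract. Finally, the unit variance of the new columns is essential in Theorem 1.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\beta<1$, but take $G=[A\ \ \sigma B]$ for a fixed $\sigma>0$. Then, in probability,*
$$\mathcal H\to\frac{\alpha(1-\beta)}{\alpha+\sigma^2(\beta-\alpha)}+\frac\alpha{1-\beta}-\frac\alpha{1-\alpha}.$$
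*For fixed $\alpha$ and $\beta=\alpha+1/\sigma$, this limit is $O(1/\sigma)$ as $\sigma\to\infty$.*

### 1.1 Contribution

To our knowledge, these are the first upper and lower bounds for FedRK on inconsistent systems, and the first proof that noise columns shrink its horizon. The main new tools are a one-round inequality that is uniform in all parameters (Theorem 4) and an expansion of the nonlinear round (Theorem 5).

Several ingredients have precedents. The long-run behavior of RK on noisy systems is studied in [3, 4, 8], and covariance recursions are standard for stochastic gradient methods on least squares [9]. Ng [10] used rotation invariance to prove lower bounds in the presence of irrelevant features. Our Wishart calculations for $G^\dagger b$ are of the kind used for double descent [11, 12]. Kobak, Lomond and Sanchez [13] showed that many appended random predictors act as a ridge penalty on the minimum norm solution.

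### 1.2 Organization

Section 2 fixes notation, proves the two technical theorems, and deduces the results above. Section 3 evaluates the formulas at the aspect ratio used in [1]. Section 4 discusses what remains open.

## 2 Main Results

### 2.1 Notation

The rows of $G$ are $g_1,\dots,g_m$, and $G_J$ is the submatrix with rows in $J$. We put $P_j=g_jg_j^T/\|g_j\|^2$. The map $\Pi:\mathbb R^d\to\mathbb R^n$ keeps the first $n$ coordinates, and $z^\circ=(x^\circ,0)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$ may change between lines. They are absolute, except in asymptotic statements, where they may depend on the fixed parameters.

For a round started at $z$, we write $z^+$ for its output. We may imagine that all $M$ clients run, independently of the selection. Let $J_i$ be the set of rows used by client $i$, which is its whole block if $\tau=\infty$. Put $u_i=\Delta_i/\|\Delta_i\|$, or $u_i=0$ if $\Delta_i=0$. A client is *drawn* if the server projects onto its equation at least once.

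We use three standard facts.

**(F1)** [14] Let $X$ be a standard Gaussian $p\times f$ matrix. With probability at least $1-2e^{-t^2/2}$, all unit vectors $a$ satisfy $\big|\|X^Ta\|-\sqrt f\big|\le\sqrt p+t$.

**(F2)** [15] Let $u$ be uniform on the unit sphere of $\mathbb R^f$, let $Q$ be an orthogonal projection of rank $p$, and let $0<\epsilon<1$. Then $\big|\|Qu\|^2-p/f\big|\le\epsilon p/f$ with probability at least $1-2e^{-c\epsilon^2p}$.

**(F3)** [16] For $X$ as in (F1) with $f\ge p$, denote the law of $W=XX^T$ by $\mathcal W_p(f)$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{f-p+1}$. Hence $\operatorname{tr}W^{-1}-p/(f-p)\to0$ in probability when $p$ and $f-p$ are both of order $m$.

### 2.2 Two technical theorems

We first show that the discarding rule removes at most one client per round. For $\tau<\infty$, call $z$ *regular* if it satisfies at most one equation of $Gz=b$. For $\tau=\infty$, call it regular if it solves at most one local system.

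If $\Delta_i=0$, then $z$ satisfies the last equation sampled by client $i$, or its whole system when $\tau=\infty$. So at a regular point only one client can be discarded.

**Lemma 1.** *For Lebesgue almost every $(G,b)$, all iterates of Algorithm 1 are regular, whatever its random choices.*

*Proof.* Projection onto an affine subspace increases the norm by at most the distance of that subspace from the origin. The server's $i$-th hyperplane contains $z+\Delta_i$. By induction,
$$\|z^{(t)}\|\le C_t(G)\|b\|. \tag{1}$$
Here $C_t$ is locally bounded on matrices with nonzero rows or, if $\tau=\infty$, with blocks of full row rank.

Fix a finite history of selected clients, sampled rows and server draws. Inductively, every displacement and iterate along it agrees almost everywhere with a rational function of $(G,b)$. A rational function vanishes identically or only on a null set. Thus the history is possible either for almost all data or for almost none, and we consider the former case.

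Let $\tau<\infty$ and $j\ne j'$. Take all rows close to one common unit vector, and the entries of $b$ close to distinct numbers. By (1), on a small enough open set of such data,
$$\langle g_j-g_{j'},z^{(t)}\rangle\ne b_j-b_{j'}.$$
The difference of the two sides is rational, so it is nonzero almost everywhere. Hence equations $j$ and $j'$ do not both hold.

For $\tau=\infty$, argue in the same way with all blocks close to one matrix of full row rank and the $b_{[i]}$ close to distinct vectors. There are countably many histories, which finishes the proof. ∎

The next lemma says that RK must move when its residual is large. We will apply it to the clients and to the server.

**Lemma 2.** *Let $y_0,\dots,y_\tau$ be RK iterates for any system $Xy=a$ with nonzero rows, with $y_0$ deterministic. Then*
$$\mathbb E\|y_\tau-y_0\|^2\ge\frac1{20}\min\Big\{\frac{\tau}{\|X\|_F^2},\frac1{\|X\|^2}\Big\}\|a-Xy_0\|^2 .$$
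*This also holds for $\tau=\infty$ if the system is consistent.*

*Proof.* Put $F=\|X\|_F^2$, $\omega=\|X\|^2/F$ and $\delta=\|a-Xy_0\|$. If $\tau=\infty$, then $\|y_\tau-y_0\|\ge\delta/\|X\|$. Let $\tau$ be finite. Since $y_\tau$ lies on the last sampled hyperplane, $\mathbb E\|y_\tau-y_0\|^2\ge\delta^2/F$. This suffices when $\omega\ge1/2$.

For $\omega<1/2$, write $y_{l+1}=y_l+X^T(a-Xy_l)/F+\eta_{l+1}$. The $\eta_l$ are martingale differences, and
$$\mathbb E\big[\|\eta_{l+1}\|^2\mid y_l\big]=\frac{\|a-Xy_l\|^2}F-\frac{\|X^T(a-Xy_l)\|^2}{F^2}\ge\frac{\|a-Xy_l\|^2}{2F}.$$
The mean residual $a-X\mathbb Ey_l=(I-XX^T/F)^l(a-Xy_0)$ has nonincreasing norm. If this norm is at most $\delta/2$ at $l=\tau$, then $\|\mathbb Ey_\tau-y_0\|\ge\delta/(2\|X\|)$ and we are done.

Otherwise Jensen's inequality gives $\mathbb E\|\eta_l\|^2\ge\delta^2/(8F)$ for all $l\le\tau$. The sum $y_\tau-\mathbb Ey_\tau=\sum_l(I-X^TX/F)^{\tau-l}\eta_l$ has orthogonal terms, so
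$$\mathbb E\|y_\tau-y_0\|^2\ge\frac{\delta^2}{8F}\sum_{l=0}^{\tau-1}(1-\omega)^{2l}\ge\frac{\delta^2}{8F}\cdot\frac{1-e^{-2\omega\tau}}{2\omega}\ge\frac{\delta^2}{20F}\min\{\tau,1/\omega\}.\qquad∎$$

**Theorem 4.** *Suppose that, for an integer $1\le s\le m$,*
$$\tfrac d2I\preceq G_JG_J^T\preceq2dI\qquad\text{whenever }|J|\le s. \tag{2}$$
*Put $k=\min\{\tau,q\}$, $\nu=\min\{N,\tau_g\}$ and $\ell=\min\{\nu k,s\}$. For every $b$, every regular $z$ and every $w\in\mathbb R^d$,*
$$\mathbb E\|z^+-w\|^2-\|z-w\|^2\ge\frac\ell s\Big(\frac{s\,\|Gw-b\|^2}{51200\,md}-129\|z-w\|^2\Big).$$

The parameters of the algorithm appear only in the common factor $\ell/s$. The radius within which the iterates are pushed away from $w$ does not depend on them.

*Proof.* Splitting a set of rows into groups of at most $s$ gives
$$\|G_J\|^2\le4d\max\{1,|J|/s\},\qquad\text{and in particular}\qquad\|G\|^2\le4md/s. \tag{3}$$

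We first bound the length of the step from below. Let $k'=\min\{k,s\}$. By Lemma 2, (2) and (3),
$$\mathbb E\|\Delta_i\|^2\ge\frac{k'}{80\,qd}\|G_{[i]}z-b_{[i]}\|^2 .$$
Let $U$ have rows $u_i$, for the selected clients that are not discarded. The server runs RK with matrix $U$, and its squared residual at $z$ is $\sum_{i\text{ selected}}\|\Delta_i\|^2$. Clearly $\|U\|_F^2\le N$. We claim that
$$\|U\|^2\le8\max\{1,Nk'/s\}.$$
If $k>s$, this follows from $\|U\|^2\le N$. If $k\le s$, then (2) gives $u_i=G_{J_i}^Ta_i$ with $\|a_i\|^2\le2/d$. The sets $J_i$ are disjoint and contain at most $Nk$ rows in total, so (3) proves the claim.

Given the selection and the local runs, Lemma 2 now bounds the expectation of $\|z^+-z\|^2$ from below by
$$\frac{\min\{\nu,s/k'\}}{160N}\sum_{i\text{ selected}}\|\Delta_i\|^2 .$$
Each client is selected with probability $N/M$, and $\min\{\nu k',s\}=\ell$. Therefore
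$$\mathbb E\|z^+-z\|^2\ge\frac{\ell}{12800\,md}\|Gz-b\|^2. \tag{4}$$

Next, let $J$ be the union of the $J_i$ over the drawn clients, and let $P$ project onto the span of these rows. We claim that every fixed $v$ satisfies
$$\mathbb E\|Pv\|^2\le64\,\frac\ell s\,\|v\|^2. \tag{5}$$
This is trivial if $\nu k\ge s$. Otherwise $|J|\le\nu k=\ell<s$, so $P\preceq(2/d)G_J^TG_J$.

By regularity, the server retains at least $N/2$ equations whenever it retains any. Given the selection and the local runs, a selected client is thus drawn with probability at most $2\nu/N$. By (2), a client uses a given one of its rows with probability at most $4k/q$. Hence $\mathbb P(j\in J)\le8\ell/m$ for every row $j$. This gives $\mathbb E\|Pv\|^2\le16\ell\|Gv\|^2/(md)$, and (3) yields (5).

Since $z^+-z$ lies in the range of $P$,
$$\|z^+-w\|^2-\|z-w\|^2=2\langle P(z-w),z^+-z\rangle+\|z^+-z\|^2\ge\tfrac12\|z^+-z\|^2-2\|P(z-w)\|^2 .$$
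Take expectations and apply (4) and (5). The theorem then follows from
$$\|Gz-b\|^2\ge\tfrac12\|Gw-b\|^2-\frac{4md}{s}\|z-w\|^2.\qquad∎$$

The second technical theorem gives the first two moments of a round when $\tau=o(m)$.

**Theorem 5.** *Let $m\to\infty$ with $M$ fixed and $\theta=\tau/m\to0$. Suppose that $\|G\|^2=O(m)$ and that, for some $L$ of order $m$,*
$$\max_{|J|\le2\tau}\|G_JG_J^T-LI\|=o(m). \tag{6}$$
*Put $\lambda=\tau N\big(1-(1-1/N)^{\tau_g}\big)\in[\tau,M\tau]$. For regular $z$, let $\rho=b-Gz$ and $R=\|\rho\|/\sqrt m$. Then*
$$\Big\|\mathbb E(z^+-z)-\frac\lambda{mL}G^T\rho\Big\|\le o(\theta)R, \tag{7}$$
$$\Big\|\mathbb E(z^+-z)(z^+-z)^T-\frac\lambda m\sum_j\frac{\rho_j^2}{\|g_j\|^2}P_j\Big\|_*\le o(\theta)R^2, \tag{8}$$
*uniformly in $b$, $z$, $N$ and $\tau_g$.*

*Proof.* Fix a client $i$. Let $D_l$ be its displacement after $l$ steps, and put $F=\|G_{[i]}\|_F^2=(1+o(1))qL$. The next increment has conditional mean and second moment matrix
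$$\frac1FG_{[i]}^T\big(\rho_{[i]}-G_{[i]}D_l\big)\qquad\text{and}\qquad\frac1F\sum_{j\text{ in block }i}\big(\rho_j-\langle g_j,D_l\rangle\big)^2P_j .$$
The first has norm at most $C(R+\|D_l\|)/m$. The second has trace at most $C(R^2+\|D_l\|^2)/m$. Hence
$$\mathbb E\|D_{l+1}\|^2\le(1+C/m)\,\mathbb E\|D_l\|^2+CR^2/m,$$
and so $\mathbb E\|D_l\|^2\le C\theta R^2$ for $l\le\tau$.

Replacing $D_l$ by zero in the two conditional moments changes their expectations by $O(\sqrt\theta R/m)$ and, in nuclear norm, by $O(\sqrt\theta R^2/m)$. The cross moment of $D_l$ and the increment also has nuclear norm $O(\sqrt\theta R^2/m)$. Summing over $l$ gives
$$\mathbb E\Delta_i=\frac\tau{qL}G_{[i]}^T\rho_{[i]}+o(\theta)R,\qquad\mathbb E\Delta_i\Delta_i^T=\frac\tau q\sum_{j\text{ in block }i}\frac{\rho_j^2}{\|g_j\|^2}P_j+o(\theta)R^2 .$$

Let $Y=\sum_{i\text{ drawn}}\Delta_i$. By regularity, only one client can return zero, and it does so with probability $O(1/q)$. Given a run of client $i$ with $\Delta_i\ne0$, the probability that $i$ is drawn does not depend on that run. It equals $\lambda/(M\tau)+O(1/q)$.

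Likewise, given nonzero runs of two clients, the probability that both are drawn does not depend on those runs. By independence, the pair contributes at most $\|\mathbb E\Delta_i\|\|\mathbb E\Delta_{i'}\|=O(\theta^2R^2)$ to $\mathbb EYY^T$ in nuclear norm. Thus (7) and (8) hold with $Y$ in place of $z^+-z$.

It remains to bound $Z=z^+-z-Y$. By (6), there is a deterministic $\epsilon=o(1)$ with $|\langle u_i,u_{i'}\rangle|\le\epsilon$ for $i\ne i'$. Write the server's position as $z+\sum_ic_iu_i$, starting with all $c_i=0$. A projection onto equation $i$ makes the single change
$$c_i\leftarrow\|\Delta_i\|-\sum_{i'\ne i}c_{i'}\langle u_i,u_{i'}\rangle .$$
Let $\delta=\max_i\|\Delta_i\|$. Once $M\epsilon\le1/2$, induction shows that $|c_i|\le2\delta$ throughout. Therefore $Z=\sum_i\epsilon_iu_i$ with $|\epsilon_i|\le2M\epsilon\delta$, for any $\tau_g$. In particular $\mathbb E\|Z\|^2\le o(\theta)R^2$. Since $\mathbb E\|Y\|^2\le C\theta R^2$, Cauchy–Schwarz gives (8).

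For a fixed unit vector $v$, the vector $u_i$ lies in the span of the rows in $J_i$, so
$$\mathbb E\langle v,u_i\rangle^2\le\frac2L\,\mathbb E\|G_{J_i}v\|^2\le\frac{4\tau}{qL}\|G_{[i]}v\|^2\le C\theta .$$
Cauchy–Schwarz now gives $|\mathbb E\langle v,Z\rangle|\le C\epsilon\theta R$, which proves (7). ∎

### 2.3 Proof of Theorems 1, 2 and 3 and Corollary 1

*Roadmap of the proof for Theorem 1.* The algorithm treats genuine and appended columns alike. On a very tall system, $x_{\rm LS}$ is close to $x^\circ+A^T\xi/m$. To approximate it, the algorithm must therefore approximate the whole vector
$$w=z^\circ+G^T\xi/m .$$
This vector has a large residual for every width $d$. Theorem 4 then prevents the iterates from staying near it.

**Lemma 3.** *Let Assumption 1 hold, with $m\ge16n$ and $n\ge C\log m$. For a small absolute constant $c_0$, the following hold with probability at least $1-Ce^{-cn}$.*

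*(a) Condition (2) holds with $s=\min\{m,\lfloor c_0d/\log(2+m/d)\rfloor\}\ge1$.*

*(b) $\|GG^T/m-I\|_F^2\ge c(m+d)^2/m$.*

*(c) $\|A^\dagger-A^T/m\|_F\le Cn/m$.*

*Proof.* For small $c_0$ we have $s\le d/64$ and $\binom ms\le(em/s)^s\le e^{d/256}$. Also $s\ge1$, because $d\ge C\log m$. Apply (F1) with $t=\sqrt d/8$ to every set of $s$ rows. A union bound gives (a), as smaller sets inherit the estimate.

For (b) there are three cases.

- If $d\le m/2$, then $GG^T/m-I$ has at least $m/2$ eigenvalues equal to $-1$.
- If $d\ge4m$, then by (a) each diagonal entry is at least $d/(4m)$.
- If $m/2<d<4m$, condition on the matrix $G'$ of the first $\lfloor m/2\rfloor$ rows. For the other rows, the variables $\|G'g_j\|^2$ are independent, with mean $\|G'\|_F^2$ and second moment at most $3\|G'\|_F^4$. By the Paley–Zygmund inequality, each exceeds half its mean with probability at least $1/12$. By Hoeffding's inequality, at least $m/48$ do so, except with probability $e^{-cm}$. Together with (a), this shows that the off-diagonal entries contribute at least $cd$.

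Finally, (F1) with $t=\sqrt n$ places all singular values $s_l$ of $A$ within $2\sqrt n$ of $\sqrt m$. Then
$$\|A^\dagger-A^T/m\|_F^2=\sum_{l=1}^n\frac{(1-s_l^2/m)^2}{s_l^2}\le\frac{Cn^2}{m^2}.\qquad∎$$

*Proof of Theorem 1.* After rotating $\mathbb R^n$, we may assume that $x^\circ$ is a multiple of the first basis vector. With $w$ as above, define
$$\Sigma_t(G)=\mathbb E\big[(z^{(t)}-w)(z^{(t)}-w)^T\mid G\big],\qquad\mathcal K(G)=\limsup_{t\to\infty}\operatorname{tr}\big(\Pi\Sigma_t(G)\Pi^T\big).$$
The matrices $\Sigma_t$ are finite by (1).

Fix $G$ satisfying Lemma 3(a) and (b), and for which Lemma 1 applies to almost every $b$. Since $Gw-b=(GG^T/m-I)\xi$, averaging Theorem 4 gives
$$\operatorname{tr}\Sigma_{t+1}-\operatorname{tr}\Sigma_t\ge\frac{129\,\ell}s\,(h-\operatorname{tr}\Sigma_t),\qquad h=c\,\frac s{md}\cdot\frac{(m+d)^2}m .$$
If $\operatorname{tr}\Sigma_t<h/2$ for all large $t$, this inequality would force $\operatorname{tr}\Sigma_t\to\infty$. So there is a subsequence on which $\operatorname{tr}\Sigma_t\ge h/2$. We may assume that along it $\Sigma_t/\operatorname{tr}\Sigma_t$ converges. The limit has a spectral decomposition $\sum_lp_lv_lv_l^T$, with $p_l\ge0$ and $\sum_lp_l=1$.

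Let $O$ be an independent uniformly random orthogonal matrix that fixes the first basis vector. Replacing $G$ by $GO$ leaves $b$ and all sampling probabilities unchanged. It replaces $z^{(t)}$ and $w$ by $O^Tz^{(t)}$ and $O^Tw$. Hence $\Sigma_t(GO)=O^T\Sigma_t(G)O$, and
$$\mathcal K(GO)\ge\frac h2\sum_lp_l\|\Pi O^Tv_l\|^2 .$$
Apply (F2) to the last $d-1$ coordinates. For each $l$, it gives $\|\Pi O^Tv_l\|^2\ge n/(4d)$ except with probability $2e^{-cn}$. By Markov's inequality, the indices for which this fails have total weight at most $1/2$, except with probability $4e^{-cn}$.

The matrices $GO$ and $G$ have the same law. So with probability at least $1-Ce^{-cn}$,
$$\mathcal K(G)\ge\frac{hn}{16d}\ge c\,\frac nm\cdot\frac sm\Big(1+\frac md\Big)^2\ge c\,\frac nm\cdot\frac{1+m/d}{\log(2+m/d)}.$$
The last step uses that $s=m$ or $s\ge c_0d/(2\log(2+m/d))$.

Finally, $x_{\rm LS}-\Pi w=(A^\dagger-A^T/m)\xi$. Lemma 3(c) and the triangle inequality in $L^2$ give $\sqrt{\mathcal H}\ge\sqrt{\mathcal K}-Cn/m$. Since $\mathcal K\ge cn/m$, this is at least $\sqrt{\mathcal K}/2$ once $m/n$ exceeds a large absolute constant. ∎

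*Roadmap of the proof for Theorems 2 and 3.* Put $z^*=G^\dagger b$. For $\beta>1$, Theorem 5 shows that the iterates converge to $z^*$. For $\beta<1$, it shows that they fluctuate around $z^*$ with an almost scalar covariance. It then remains to compare $\Pi z^*$ with $x_{\rm LS}$.

*Proof of Theorems 2 and 3.* Let $G=[A\ \ \sigma B]$, with $\sigma=1$ if $\beta>1$, and put $L=n+\sigma^2(d-n)$. With probability tending to one, $G$ has the following properties.

- It has full rank and its nonzero singular values are of order $\sqrt m$. This follows from (F1), since $\beta\ne1$.
- It satisfies (6). Indeed $\log\binom m{2\tau}=o(m)$, so (F1) with a suitable $t=o(\sqrt m)$ applies to all $A_J$ and $B_J$ at once.
- If $\beta<1$, all diagonal entries of $GG^\dagger$ are $\beta+o(1)$. This follows from (F2), since the column space of $G$ is uniformly distributed.

We condition on such a $G$. Every $o(\cdot)$ below refers to $m\to\infty$ and is uniform in $t$. Put $r=b-Gz^*=(I-GG^\dagger)\xi$ and $v_t=z^{(t)}-z^*$. The vector $v_t$ lies in the row space of $G$, and $G^Tr=0$. In Theorem 5 at time $t$ we thus have $\rho=r-Gv_t$ and
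$$R_t^2=\frac{\|r\|^2+\|Gv_t\|^2}m,\qquad\|v_t\|\le CR_t .$$
By (7) and the trace of (8),
$$\mathbb E\big[\|v_{t+1}\|^2\mid v_t,\xi\big]=\|v_t\|^2+\frac\lambda{mL}\big(\|r\|^2-\|Gv_t\|^2\big)+o(\theta)R_t^2\le(1-c\theta)\|v_t\|^2+C\theta\frac{\|r\|^2}m. \tag{9}$$

*The case $\beta<1$.* By (9), $\limsup_t\mathbb ER_t^2\le C$. Let $\mu_t=\mathbb E[v_t\mid\xi]$. By (7),
$$\|\mu_{t+1}\|\le(1-c\theta)\|\mu_t\|+o(\theta)\,\mathbb E[R_t\mid\xi].$$
Taking $L^2$ norms gives
$$\limsup_t\mathbb E\|\mu_t\|^2=o(1). \tag{10}$$

Put $V_t=\mathbb Ev_tv_t^T$ and $\bar P=\frac1m\sum_jP_j$. The eigenvalues of $\bar P$ are of order $1/m$, and $\|\bar P-G^TG/(mL)\|=o(1/m)$. In (8), expand
$$\frac{\rho_j^2}{\|g_j\|^2}P_j=P_jv_tv_t^TP_j+\frac{r_j^2-2r_j\langle g_j,v_t\rangle}{\|g_j\|^2}P_j .$$
Here $\mathbb Er_j^2=1-\beta+o(1)$. After taking expectations, the terms linear in $v_t$ contribute at most $C\theta\,\mathbb E(\|r\|\|G\mu_t\|)/m$ in nuclear norm. By (10), the upper limit of this bound is $o(\theta)$.

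With $\kappa=(1-\beta)/L$, equations (7) and (8) therefore give
$$V_{t+1}=\mathcal T(V_t)+\lambda\kappa\bar P+E_t,\qquad\limsup_t\|E_t\|_*=o(\theta),$$
where
$$\mathcal T(X)=X-\lambda(\bar PX+X\bar P)+\frac\lambda m\sum_jP_jXP_j .$$
The first two terms of $\mathcal T(X)$ equal $(I-\lambda\bar P)X(I-\lambda\bar P)-\lambda^2\bar PX\bar P$. So for a unit vector $u$,
$$\|\mathcal T(uu^T)\|_*\le1-\lambda u^T\bar Pu+2\lambda^2\|\bar Pu\|^2\le1-c\theta .$$
By the spectral theorem, $\mathcal T$ contracts the nuclear norm of every symmetric matrix by the factor $1-c\theta$. Moreover $\mathcal T(\kappa I)+\lambda\kappa\bar P=\kappa I$. It follows that
$$\limsup_t\|V_t-\kappa I\|_*=o(1). \tag{11}$$

Now let $K=\Pi G^\dagger$. Since $KA=I$, we have $\Pi z^*-x_{\rm LS}=(K-A^\dagger)\xi$ and $K(A^\dagger)^T=(A^TA)^{-1}$. Block inversion gives $KK^T=\big(A^T(I-BB^\dagger)A\big)^{-1}$, the inverse of a $\mathcal W_n(m-d+n)$ matrix. By (F3), in probability over $G$,
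$$\|K-A^\dagger\|_F^2=\operatorname{tr}KK^T-\operatorname{tr}(A^TA)^{-1}\to\frac\alpha{1-\beta}-\frac\alpha{1-\alpha}. \tag{12}$$

Write $x^{(t)}-x_{\rm LS}=\Pi v_t+(K-A^\dagger)\xi$. In the mean square, the cross term is negligible by (10). By (11), the first part contributes $n\kappa+o(1)$, and
$$n\kappa\to\frac{\alpha(1-\beta)}{\alpha+\sigma^2(\beta-\alpha)}.$$
Adding (12) proves the formula in Theorem 3. At $\beta=\alpha+1/\sigma$ both contributions are $O(1/\sigma)$. Taking $\sigma=1$ gives the first formula in Theorem 2.

*The case $\beta>1$.* Here $r=0$, so (9) gives $z^{(t)}\to z^*$ in mean square. Let $S=GG^T$, and let $Q$ project onto $\ker G$. Then $\Pi z^*-x_{\rm LS}=-\Pi Qz^\circ+(A^TS^{-1}-A^\dagger)\xi$, so
$$\mathcal H=\|\Pi Qz^\circ\|^2+\|A^TS^{-1}\|_F^2-2\operatorname{tr}(S^{-1}AA^\dagger)+\operatorname{tr}(A^TA)^{-1}.$$
We compute the four limits in probability over $G$.

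If $z^\circ\ne0$, rotation invariance gives $Qz^\circ=az^\circ+\sqrt{a(1-a)}\,\|z^\circ\|u$. Here $a=\|Qz^\circ\|^2/\|z^\circ\|^2$, and $u$ is a uniform unit vector orthogonal to $z^\circ$. By (F2), $a\to1-1/\beta$ and $\|\Pi u\|^2\to\alpha/\beta$. The first term thus tends to $\gamma^2(1-1/\beta)(1-1/\beta+\alpha/\beta^2)$.

The second term is $\operatorname{tr}(\Pi X\Pi^T)$ with $X=G^TS^{-2}G$. The law of $X$ is invariant under orthogonal conjugation, and $\operatorname{tr}X=\operatorname{tr}S^{-1}\to1/(\beta-1)$ by (F3). Applying (F2) to its eigenvectors gives the limit $\alpha/(\beta(\beta-1))$.

For the third term, use an orthonormal basis of $\mathbb R^m$ that depends only on $A$ and begins with the columns of $A(A^TA)^{-1/2}$. In this basis, let $B_1$ be the first $n$ rows of $B$ and $B_2$ the rest. The leading $n\times n$ block of $S^{-1}$ is the inverse of
$$A^TA+B_1(I-B_2^\dagger B_2)B_1^T .$$
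The summands are independent, with laws $\mathcal W_n(m)$ and $\mathcal W_n(d-m)$. Their sum has law $\mathcal W_n(d)$, so $\operatorname{tr}(S^{-1}AA^\dagger)\to\alpha/(\beta-\alpha)$.

The last term tends to $\alpha/(1-\alpha)$ by (F3). This proves the second formula in Theorem 2. ∎

*Proof of Corollary 1.* For $\beta<1$, the width enters $H$ only through $1/(\beta(1-\beta))$. This gives (a).

For (b), note that $H(1/2)<2\alpha$. For $\beta>1$, both summands of $H(\beta)$ are limits of squared norms and so are nonnegative. If $\beta\le6/5$, the first is at least $\alpha(25/6-2)>2\alpha$. If $\beta\ge6/5$, the second is at least $\gamma^2/36\ge2\alpha$.

For (c), put $f=1-(1-\alpha)H(\beta)/\alpha$. We must show that $f\le4-2\sqrt3$, a number larger than $1/2$. If $\beta<1$, part (a) gives $f\le3\alpha-1\le1/2$. If $\beta>1$, then
$$f=\frac{2y}{1+y}-\frac y\beta,\qquad y=\frac{1-\alpha}{\beta-1}.$$
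For $\beta\le2$ this is at most $2y/(1+y)-y/2\le1/2$. For $\beta\ge2$ it increases with $y$ on $[0,1]$, and $y\le1/(\beta-1)\le1$. Hence
$$f\le\frac3\beta-\frac1{\beta-1}\le4-2\sqrt3 .$$
The first inequality becomes an equality as $\alpha\to0$. The second is an equality at $\beta=(3+\sqrt3)/2$. ∎

## 3 The least squares experiment revisited

The experiment in [1] has $m=2048$, $n=256$ and $x^\circ=0$. The table evaluates Theorem 2 at $\alpha=1/8$, $\beta=d/2048$ and $\gamma=0$. These are values of the limiting formula, not simulation results.

| Total width $d$ | 256 | 512 | 1024 | 1536 | 3072 | 4096 | 8192 |
|---|---|---|---|---|---|---|---|
| $H$ | 0.875 | 0.399 | 0.232 | 0.399 | 0.128 | 0.072 | 0.089 |

The formula supports the observation of [1]: the horizon falls by a factor of about twelve between $d=256$ and $d=4096$. However, the zero vector already has limiting squared error $1/7\approx0.143$. At this aspect ratio, every tall padding covered by Theorem 2 ends farther from $x_{\rm LS}$ than it started. By Corollary 1(c), no wide padding removes more than $54\%$ of the initial squared error.

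## 4 Discussion

For very tall Gaussian systems, noise columns of unit variance can reduce the horizon of FedRK to order $n/m$, and no setting of its parameters gives a smaller order. This is also the order of the statistical error $\mathbb E\|x_{\rm LS}-x^\circ\|^2$. The device is therefore adequate for estimating $x^\circ$ up to a constant factor, but it cannot compute $x_{\rm LS}$ to arbitrary accuracy.

Theorem 3 separates the two effects of a tall padding. Longer rows shorten the steps in the genuine coordinates, which reduces the fluctuations. The new columns also move the center of the fluctuations, by the amount in (12). By (10) and Jensen's inequality, tail averaging as in [7] does not remove this second error.

The constant in Theorem 1 is not optimized. We do not know whether $\tau$ of order $m$, or a growing number of clients, can improve the constants in Corollary 1. The lower bound also relies on rotation invariance, and it would be interesting to prove an analogue for structured matrices $A$.
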